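# Consistency forces integration: converse theorems for aggregated and sign-based functional depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated depths of continuous curves inherit consistency from the pointwise depth, whatever the distribution. We prove converses for two classes of depths.

First, let pointwise depths be combined by a monotone functional that is continuous along decreasing sequences. This functional preserves consistency if and only if it is uniformly continuous in $L^1(\mu)$ for some probability measure $\mu$ on the domain. Otherwise, the depth it builds from the normalized halfspace depth has no universally consistent estimator at all. The dominated convergence property does not suffice.

Second, consider depths determined by the signs of $X(t)-x(t)$ that are consistent uniformly in the distribution. If such a depth is continuous in $x$ whenever the marginals have densities, then at each such distribution it is continuous for convergence in some measure. For scalar curves, quasi-concavity then forces it to ignore all but countably many time points. Finally, for scalar curves with atomless marginals, the uniformly consistent sign depths that treat time symmetrically are exactly the uniform limits of higher-order integrated depths based on orthant probabilities.

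**Mathematics Subject Classification.** 62G20, 62R10, 28A12.

**Keywords and phrases.** Control measure, functional data, integrated depth, submeasure, universal consistency.

## 1. Introduction

A data depth orders observations from the center of a distribution outwards. In practice the distribution is replaced by a sample, and most applications need the sample depth to approach its population version uniformly over the sample space. For curves this is a serious restriction, and the known results divide in two.

- *Integrated depths*, which originate with Fraiman and Muniz [5], average a finite-dimensional depth over time. Extending a result of Cuevas and Fraiman [3], Nagy, Gijbels, Omelka and Hlubinka [16] proved that they inherit weak and strong universal consistency from the pointwise depth.
- *Non-integrated depths* include the band, half-region and infimal depths [11, 12, 14]. For depths of this kind there are counterexamples to consistency, and positive results under conditions on the distribution [6, 9].

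These results concern particular formulas. They leave open whether a better formula could be consistent without averaging. The question matters because integrated depths in general neither have convex central regions nor vanish at infinity ([16], Sects. 4.3 and 4.4). It also appears in technical form at the end of Section 5.1 of [16]. Each time point has its own exceptional null set, and the union of these sets need not be null. That paper overcomes the difficulty for the integral and leaves other functionals open.

We show that, within two broad classes, consistency itself forces a measure on the time domain to govern the depth. Our contributions are the following.

1. Among monotone rules for aggregating pointwise depths that are continuous along decreasing sequences, we determine exactly which preserve consistency (Theorem 4.1). For every other rule, no estimator repairs the failure. Some of the failing rules obey the dominated convergence theorem (Example 4.5).
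2. We treat *sign depths*, which may use the joint behavior of the curves in an arbitrary way. Under a continuity assumption, uniform consistency yields a control measure at every distribution with absolutely continuous marginals (Theorem 5.2).
3. For scalar curves with atomless marginals, we classify all uniformly consistent time-symmetric sign depths (Theorem 5.3). No continuity or monotonicity is assumed.
4. Under these hypotheses, the two defects of integrated depth are unavoidable, apart from degenerate cases (Section 6). The statement on convexity is for scalar curves.

Depths built on distances between curves, or on general linear functionals, lie outside both classes.

Desirable properties of functional depths are discussed in [7, 14, 18]. The closest characterization is that of Nagy, Mrkvička and Elías [17], who show that central regions shaped as bands force a depth to be infimal. Theorem 4.1 can also be viewed as an analogue, with a converse and with infinitely many arguments, of the Glivenko–Cantelli preservation theorem of [21]. Theorem 5.3 parallels the equivalence between testability and continuity of graph parameters [1].

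Our measures come from the theorem of Kalton and Roberts [8], and Example 4.5 rests on Talagrand's solution of Maharam's problem [19]. The link between Fubini-type properties and control measures goes back to Christensen [2]. Infinite families of independent components are a familiar source of inconsistency for particular depths; see [9]. The new task here is to exploit them when no formula for the depth is given.

Section 2 introduces the two classes, and Section 3 gives a criterion for the existence of a control measure, proved in Appendix A. Sections 4 and 5 contain the main results. Section 6 draws the geometric consequences.

## 2. Aggregated depths and sign depths

### 2.1. Notation and notions of consistency

Let $\mathcal C^K$ be the space of continuous functions $[0,1]\to\mathbb R^K$ with the supremum norm, and put $\mathcal C=\mathcal C^1$. The closure of $\{x\ne0\}$ is $\operatorname{supp}x$, and $\lambda$ is Lebesgue measure. The set $\mathcal P(S)$ of Borel probability measures on $S$ carries the weak topology. For $P\in\mathcal P(\mathcal C^K)$, we write $P_t$ for the marginal at $t$, $P_n$ for the empirical measure of $n$ independent observations, and $P_{n,t}$ for its marginal.

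A *depth* on $S$ is any map $GD\colon S\times\mathcal P(S)\to[0,1]$. We write $GD(x;X)$ when the distribution is that of $X$, and $GD(x;w)$ when it is the empirical measure of a tuple $w=(w_1,\dots,w_n)$. Put
$$\Delta_n=\sup_{x\in S}|GD(x;P_n)-GD(x;P)|.$$
With the labels of [16], the depth satisfies

- (wC₁) at $P$ if $\Delta_n\to0$ in probability;
- (wC₂), *universal* consistency, if this holds for every $P$;
- (wC₃), *uniform* consistency, if $\sup_P\mathsf P(\Delta_n>\varepsilon)\to0$ for all $\varepsilon>0$.

The strong versions (sC₁)–(sC₃) have $\sup_{m\ge n}\Delta_m$ in place of $\Delta_n$. Outer probability on the product space is used where needed.

An *estimator* is a sequence of Borel maps $T_n\colon S\times S^n\to\mathbb R$. Its consistency is defined in the same way, with $T_n(x;X_1,\dots,X_n)$ in place of $GD(x;P_n)$.

### 2.2. Aggregated depths

Let $D$ be a depth on $\mathbb R^K$ that is jointly upper semicontinuous (u.s.c.). The halfspace depth $hD$ and the simplicial depth $sD$ have this property ([16], Appendix A). The map $(t,x,P)\mapsto(x(t),P_t)$ is continuous ([16], Appendix B). Hence the *profile* $t\mapsto D(x(t);P_t)$ belongs to the set $\mathcal U$ of u.s.c. functions $[0,1]\to[0,1]$. Each element of $\mathcal U$ is a decreasing limit of elements of $\mathcal U_c=\mathcal U\cap\mathcal C$.

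**Definition 2.1.** An *aggregator* is a nondecreasing map $A\colon\mathcal U\to[0,1]$ such that $A(f_j)\to A(f)$ whenever $f_j\downarrow f$. The associated *aggregated depth* is
$$AD(x;P,D)=A\big(t\mapsto D(x(t);P_t)\big).$$

Integrals, the infimum, the supremum, $L^p$ means and upper quantiles are all aggregators.

Every aggregated depth is jointly u.s.c. Indeed, let $(x_j,P^j)\to(x_\infty,P^\infty)$, with profiles $f_j$. Then $(j,t)\mapsto f_j(t)$ is u.s.c. on the compact space $(\mathbb N\cup\{\infty\})\times[0,1]$. The functions $\max_{j\le i\le\infty}f_i$ therefore lie in $\mathcal U$ and decrease to $f_\infty$, so $\limsup A(f_j)\le A(f_\infty)$. In particular, the sample depth is an estimator. The errors in Section 4 are suprema of Borel functions over Polish spaces, and so are universally measurable.

**Definition 2.2.** An aggregator is *of integrated type* if there are $\mu\in\mathcal P([0,1])$ and a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ such that
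$$|A(f)-A(g)|\le\omega\Big(\int|f-g|\,d\mu\Big),\qquad f,g\in\mathcal U.\tag{2.1}$$

Since $A$ is bounded, this is just uniform continuity in $L^1(\mu)$. Such an aggregator is built from integrals. Indeed, $A(g)\le A(f\vee g)$ and (2.1) give
$$A(f)=\max_{g\in\mathcal U}\Big\{A(g)-\omega\Big(\int(g-f)_+\,d\mu\Big)\Big\}.$$

To test an aggregator, any one depth of the following kind will suffice.

**Definition 2.3.** A *normalized rank depth* on $\mathbb R$ has the form
$$D_0(u;Q)=\Gamma\big(Q((-\infty,u]),\,Q([u,\infty))\big).$$
Here $\Gamma\colon[0,1]^2\to[0,1]$ is continuous and nondecreasing in each argument, and $\rho(v)=\Gamma(v/2,1-v/2)$ is an increasing homeomorphism of $[0,1]$.

Examples are the normalized halfspace depth $\min\{1,2hD\}$, with $\rho(v)=v$, and $\min\{1,2sD\}$, with $\rho(v)=2v-v^2$. Every normalized rank depth is jointly u.s.c. It satisfies (sC₃) by the uniform Glivenko–Cantelli theorem [4].

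### 2.3. Sign depths

For $u\in\mathbb R^K$, let $\operatorname{sgn}u=u/|u|$, with $\operatorname{sgn}0=0$.

**Definition 2.4.** A depth $GD$ on $\mathcal C^K$ is a *sign depth* if $GD(x;X)=GD(y;Y)$ whenever, almost surely,
$$\operatorname{sgn}(X(t)-x(t))=\operatorname{sgn}(Y(t)-y(t))\quad\text{for all }t.$$
For $K=1$, it is *time-symmetric* if, for each $n$, the sample depth $GD(x;w)$ depends only on the *occupation law* of $(x,w)$. This is the distribution under $\lambda$ of $t\mapsto(\operatorname{sgn}(w_i(t)-x(t)))_{i\le n}$.

The band, half-region and simplicial band depths [11–13] and their modified versions are sign depths. So are all aggregated depths based on $hD$ or $sD$.

Time symmetry strengthens the invariance under measure-preserving rearrangements considered in [16]. For $K=1$, it holds for the band and half-region depths, their modified versions, and the infimal and Lebesgue-integrated depths based on $hD$ or $sD$.

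## 3. Control measures

Let $E$ be $\mathcal C^K$ or $\mathcal U_c$, and let $\Lambda\colon E\to[0,1]$ be arbitrary. Call pairs $(x_k,y_k)$ *separated* if the sets $\operatorname{supp}(x_k-y_k)$ are pairwise disjoint.

**Definition 3.1.** A measure $\mu\in\mathcal P([0,1])$ is a *control measure* for $\Lambda$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\mu(\operatorname{supp}(x-y))<\delta\quad\Longrightarrow\quad|\Lambda(x)-\Lambda(y)|\le\varepsilon.$$

Convergence in $\mu$-measure is described by $d_\mu(x,y)=\inf\{\delta>0:\mu(|x-y|>\delta)\le\delta\}$.

**Theorem 3.2.** *Assume the following condition.*

(E) *For every $\varepsilon>0$ there is $N$ such that, among any $N$ separated pairs, at least one satisfies $|\Lambda(x_k)-\Lambda(y_k)|\le\varepsilon$.*

*Then $\Lambda$ has a control measure $\mu$. If $\Lambda$ is also continuous, or uniformly continuous, in the supremum norm, then it has the same property for $d_\mu$.*

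The proof is in Appendix A. The statistical work consists in deriving (E) from consistency.

## 4. Consistency of aggregated depths

### 4.1. The characterization

**Theorem 4.1.** *Let $A$ be an aggregator and $D_0$ a normalized rank depth. The following are equivalent.*

(i) *$A$ is of integrated type.*

(ii) *For every $K$ and every jointly u.s.c. depth $D$ on $\mathbb R^K$, each of the six consistency properties passes from $D$ to $AD(\cdot\,;\cdot,D)$. For consistency at $P$, the hypothesis on $D$ is imposed at every $P_t$.*

(iii) *$AD(\cdot\,;\cdot,D_0)$ satisfies* (sC₃).

(iv) *Some estimator of $AD(\cdot\,;P,D_0)$ is weakly consistent at every $P\in\mathcal P(\mathcal C)$.*

(v) *Some estimator of $AD(\cdot\,;P,D_0)$ is weakly consistent uniformly over all $P$ whose marginals have densities bounded by $1$.*

*Proof of* (i) ⇒ (ii) ⇒ (iii) ⇒ (iv), (v). The first implication uses the Fubini argument of [3, 16]. Put $S_n(t)=\sup_u|D(u;P_{n,t})-D(u;P_t)|$. By (2.1), $\Delta_n\le\omega(\int S_n\,d\mu)$. Jensen's inequality and Fubini's theorem give
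$$\mathsf E\Delta_n\le\omega\Big(\int\mathsf ES_n\,d\mu\Big),\qquad \mathsf E\sup_{m\ge n}\Delta_m\le\omega\Big(\int\mathsf E\sup_{m\ge n}S_m\,d\mu\Big).$$
All these variables lie in $[0,1]$, so convergence in probability is equivalent to convergence in mean, both at a fixed $P$ and uniformly in $P$. Dominated convergence now gives (ii). The remaining implications hold because $D_0$ satisfies (sC₃) and the sample depth is an estimator. ∎

### 4.2. Necessity

In this subsection we omit $D_0$ from the notation. The two lemmas are versions of the two-point and hypercube methods for lower bounds; see [20]. Let $Q^s$ be the law of a constant curve whose value is uniform on $[s,s+2]$. Then
$$AD(s+h;Q^s)=A(\rho\circ h),\qquad h\in\mathcal U_c.\tag{4.1}$$

**Lemma 4.2.** *Under* (iv) *or* (v), *$A$ is uniformly continuous on $\mathcal U$ in the supremum norm.*

*Proof.* Fix $\varepsilon>0$. The estimator is consistent at every $Q^s$. Hence, for some $n$ and infinitely many $s\in[0,1]$, its error is at most $\varepsilon$ with probability greater than $3/4$. Choose two such values $s<s'$ with $\delta=s'-s<1/n$.

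The two laws of the sample are within $n\delta/2<1/2$ in total variation. Some sample therefore gives error at most $\varepsilon$ for both distributions. Evaluating at $x=s'+h$ yields
$$A(\rho\circ(h+\delta))-A(\rho\circ h)\le2\varepsilon\qquad\text{for }h\in\mathcal U_c,\ h\le1-\delta.$$

Let $f,g\in\mathcal U_c$ satisfy $\|\rho^{-1}\circ f-\rho^{-1}\circ g\|\le\delta$. Both lie between $\rho\circ h$ and $\rho\circ(h+\delta)$, where $h=\min\{\rho^{-1}\circ f,\rho^{-1}\circ g,1-\delta\}$. Since $\rho^{-1}$ is uniformly continuous, there is $\delta'>0$ such that $\|f-g\|\le\delta'$ implies $|A(f)-A(g)|\le2\varepsilon$ on $\mathcal U_c$.

For $f,g\in\mathcal U$ with $\|f-g\|\le\delta'$, take continuous $f_j\downarrow f$. Then
$$A(g)\le A((f_j+\delta')\wedge1)\le A(f_j)+2\varepsilon\to A(f)+2\varepsilon.$$
The same holds with $f$ and $g$ exchanged. ∎

The next lemma encodes bits in the distribution. Each bit is observed through a small amount of noise.

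**Lemma 4.3.** *Let $A$ be uniformly continuous in the supremum norm. For every $c>0$ there is $\eta\in(0,1/2)$ with the following property.*

*Let $Q\in\mathcal P(\mathcal C)$, and let $z_k,b_k\in\mathcal C$ and $\eta_k\in(0,\eta]$ be finite or infinite sequences. Assume that $\sum_k|b_k|$ converges uniformly and that*
$$|AD(z_k+b_k;Q)-AD(z_k;Q)|\ge c\ \text{ for all }k,\qquad\sum_{k:\,b_k(t)\ne0}\eta_k\le\eta\ \text{ for all }t.\tag{4.2}$$
*For a binary sequence $\theta$, let $P^\theta$ be the law of $V+\sum_k(\theta_k\oplus\xi_k)b_k$. Here $V\sim Q$ and the $\xi_k\sim\operatorname{Bernoulli}(\eta_k)$ are independent, and $\oplus$ is addition modulo $2$. Then, for every estimator and every even $n$,*
$$\int (P^\theta)^{\otimes n}\Big\{w:\sup_x|T_n(x;w)-AD(x;P^\theta)|>\frac c4\Big\}\,d\theta\ \ge\ \frac12\Big(1-e^{-\sum_k\eta_k^n}\Big),\tag{4.3}$$
*where $d\theta$ is the law of independent fair bits.*

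*Proof.* By uniform continuity of $A$ and $\Gamma$, choose $\eta$ so that $\sup_x|AD(x;X)-AD(x;X')|\le c/8$ whenever $\mathsf P(X(t)\ne X'(t))\le\eta$ for all $t$. Put $s_\theta=\sum_k\theta_kb_k$. Comparing $P^\theta$ with the law of $V+s_\theta$ gives
$$|AD(s_\theta+z;P^\theta)-AD(z;Q)|\le c/8,\qquad z\in\mathcal C.$$
Define
$$e(\theta,w)=\sup_z|T_n(s_\theta+z;w)-AD(z;Q)|,$$
where $z$ runs through all the curves $z_k$ and $z_k+b_k$. The error in (4.3) is at least $e(\theta,w)-c/8$.

Suppose that $\theta$ and $\theta'$ differ only at $k$, with $\theta_k=0$. Then $s_\theta+z_k+b_k=s_{\theta'}+z_k$, so (4.2) implies
$$e(\theta,w)+e(\theta',w)\ge c.\tag{4.4}$$

Draw $\theta$ at random, and generate the sample $w$ from independent copies $(V^i,\xi^i)$, $i\le n$. Call $k$ *balanced* if exactly half of $\xi_k^1,\dots,\xi_k^n$ equal $1$. These events are independent and have probabilities at least $\eta_k^n$. Thus some index is balanced with probability $p\ge1-\exp(-\sum_k\eta_k^n)$.

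On that event, flip $\theta_k$ and all of $\xi_k^1,\dots,\xi_k^n$ at the first balanced index. A balanced vector and its complement are equally likely, so this is a measure-preserving involution. It leaves $w$ unchanged. By (4.4), $\mathsf P(e(\theta,w)\ge c/2)\ge p/2$, which proves (4.3). ∎

*Proof that* (iv) *and* (v) *each imply* (i). By Lemma 4.2, $A$ is uniformly continuous in the supremum norm. It suffices to verify (E) for $A$ on $\mathcal U_c$. Theorem 3.2 and the inequality $d_\mu(f,g)^2\le\int|f-g|\,d\mu$ then give (2.1) on $\mathcal U_c$, and decreasing limits extend it to $\mathcal U$.

Suppose that (E) fails. Then there is $\varepsilon>0$ such that, for every $N$, there are $N$ separated pairs $(f_k,g_k)$ with $|A(f_k)-A(g_k)|>\varepsilon$. Passing to minima and maxima, we may assume $f_k\le g_k$.

*Contradiction with* (v). Apply Lemma 4.3 with
$$c=\varepsilon,\quad Q=Q^0,\quad z_k=\rho^{-1}\circ f_k,\quad z_k+b_k=\rho^{-1}\circ g_k,\quad\eta_k=\eta.$$
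Condition (4.2) follows from (4.1) and separation. All marginals of $P^\theta$ have densities bounded by $1/2$. For any even $n$, taking $N\ge\eta^{-n}$ makes the right side of (4.3) greater than $1/4$. This contradicts (v).

*Contradiction with* (iv). Now one family of distributions must serve for all $n$. We therefore need perturbations $b_k$ of arbitrarily small norm whose effect stays bounded below.

Let $Q$ be uniform on the constant curves $1,\dots,2m$. For $h\in\mathcal U_c$ and $x=\frac12+mh$, the two arguments of $\Gamma$ at $x(t)$ are within $1/(4m)$ of $h(t)/2$ and $1-h(t)/2$. Fix $m$ so large that
$$\big|AD(\tfrac12+mh;Q)-A(\rho\circ h)\big|\le\varepsilon/4\qquad\text{for all }h\in\mathcal U_c.$$
Each pair $(f_k,g_k)$ then gives curves $\frac12\le x\le y\le m+\frac12$ with $|AD(x;Q)-AD(y;Q)|>\varepsilon/2$. The support of the difference is unchanged.

Put $u_i=x\vee(y\wedge(i+\frac12))$, so that $u_0=x$ and $u_m=y$. For some $i$,
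$$|AD(u_i;Q)-AD(u_{i-1};Q)|\ge c:=\varepsilon/(2m).$$
Wherever $u_{i-1}$ and $u_i$ differ, both lie in $[i-\frac12,i+\frac12]$.

Given $\ell\in\mathbb N$, choose an increasing homeomorphism $\psi$ of $\mathbb R$ that fixes every integer and maps this interval to one of length at most $2^{-\ell}$. Composition with $\psi$ does not change depth with respect to $Q$. Hence $z=\psi\circ u_{i-1}$ and $b=\psi\circ u_i-z$ satisfy
$$|AD(z+b;Q)-AD(z;Q)|\ge c,\qquad\|b\|\le2^{-\ell},\qquad\operatorname{supp}b\subset\operatorname{supp}(f_k-g_k).$$

The constant $c$ depends on neither $N$ nor $\ell$. Take the corresponding $\eta$ from Lemma 4.3. For each $\ell\ge1$, select $\lceil(\eta2^{-\ell})^{-\ell}\rceil$ such pairs $(z,b)$ in which the $b$ have disjoint supports. Give each the noise level $\eta2^{-\ell}$, and list all pairs in order of $\ell$.

At any $t$, at most one perturbation from each stage is nonzero, so Lemma 4.3 applies. Every stage $\ell\ge n$ contributes at least $1$ to $\sum_k\eta_k^n$. Thus the left side of (4.3) is at least $1/2$ for every even $n$. Under (iv) it tends to zero by dominated convergence, a contradiction. ∎

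### 4.3. Two applications

For rules that ignore the order of time, the conclusion is explicit.

**Corollary 4.4.** *Suppose that the aggregator $A(f)$ depends only on the distribution of $f$ under $\lambda$. Then the conditions of Theorem 4.1 hold if and only if $A$ is a uniform limit of polynomials in the integrals $\int f^p\,d\lambda$, $p\in\mathbb N$.*

*Proof.* Such limits are uniformly continuous in $L^1(\lambda)$.

Conversely, assume (2.1). Let $f^*$ be the u.s.c. nonincreasing rearrangement of $f$, and put $f_s(t)=f^*(2\operatorname{dist}(t-s,\mathbb Z))$. Then $f_s\in\mathcal U$ has the same distribution as $f$. Apply (2.1) to $f_s$ and $g_s$, and average over $s\in[0,1]$. Jensen's inequality gives
$$|A(f)-A(g)|\le\omega\Big(\int|f^*-g^*|\,d\lambda\Big).$$
The integral is the Wasserstein distance between the two distributions. Thus $A$ defines a continuous function on the compact space $\mathcal P([0,1])$. Moments separate its points, and the Stone–Weierstrass theorem applies. ∎

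For instance, the mean of a fixed lowest fraction of the pointwise depths (cf. [10]) preserves consistency. Their upper median does not, and with $D_0$ as the pointwise depth it has no universally consistent estimator.

The proofs in [16] use both dominated convergence and Fubini's theorem. The first of these is not enough.

**Example 4.5.** Talagrand [19] constructed a submeasure $\nu$ on the clopen subsets of the Cantor set $Z\subset[0,1]$ that is exhaustive but not uniformly exhaustive. (These terms are recalled in Appendix A.) Normalize $\nu(Z)=1$, and for open $U$ put
$$\varphi(U)=\sup\{\nu(B):B\subset U,\ B\text{ clopen in }Z\}.$$
A clopen set contained in $U\cup U'$ splits into clopen sets contained in $U$ and in $U'$, so $\varphi$ is subadditive. It is exhaustive because $\nu$ is, and it satisfies (A.1) because clopen sets are compact. With $\varphi^*$ from Lemma A.1, define
$$A(f)=\int_0^1\varphi^*(\{f\ge s\})\,ds$$
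for all Borel $f\colon[0,1]\to[0,1]$.

This functional is monotone, and $|A(f)-A(g)|\le\delta+\varphi^*(\{|f-g|>\delta\})$ for every $\delta>0$. If $f_j\to f$ pointwise, the sets $\bigcup_{i\ge j}\{|f_i-f|>\delta\}$ decrease to $\emptyset$. Lemma A.1 gives $A(f_j)\to A(f)$. So $A$ is an aggregator that obeys the dominated convergence theorem.

However, for some $\varepsilon>0$ and every $N$ there are $N$ disjoint clopen sets $B_k$ with $A(1_{B_k})\ge\nu(B_k)>\varepsilon$. For any $\mu$, one of them has measure at most $1/N$. Since $A(0)=0$, (2.1) fails.

By Theorem 4.1, $AD(\cdot\,;\cdot,D_0)$ is not even weakly consistent at some $P$. For this functional, the exceptional set of ([16], Sect. 5.1) is therefore not null, although it lies in a union of null sets indexed by time.

## 5. Consistency of sign depths

### 5.1. Local modifications

The depth of a curve may now depend on much more than the marginals. A perturbation that is rare at each time can still alter almost every path, so its effect is no longer obviously small. The following lemma supplies the missing control.

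Let $GD$ be a sign depth satisfying (wC₃), and fix $\varepsilon\in(0,1/10)$. There is $n$ such that, for every $P$, some Borel set of $n$-tuples has $P^{\otimes n}$-measure greater than $1-\varepsilon$ and satisfies
$$\sup_x|GD(x;w)-GD(x;P)|\le\varepsilon$$
at each of its elements $w$. Fix such sets, and call their elements *good for $P$*. Put $M=(2n)^n$.

**Lemma 5.1.** *Let $d_1,\dots,d_N\in\mathcal C^K$ have pairwise disjoint supports, and let $G_1,\dots,G_M$ be disjoint subsets of $\{1,\dots,N\}$. Let $(W,a)$ be any random element of $\mathcal C^K\times\{0,1\}^N$. For $x\in\mathcal C^K$ and $\tau>0$, put*
$$h_j=\sum_{k\in G_j}a_kd_k,\qquad x^j=x-\tau\sum_{k\in G_j}d_k.$$
*Then $|GD(x^j;W+h_j)-GD(x^j;W)|\le4\varepsilon$ for some $j$.*

*Proof.* We build one random curve that displays the $j$th modification when viewed from $x^j$.

Choose continuous $\chi_k\colon[0,1]\to[0,1]$ with disjoint supports and with $\chi_k=1$ on $\operatorname{supp}d_k$. Let $\zeta_1,\dots,\zeta_M$ be independent bits, independent of $(W,a)$, with $\mathsf P(\zeta_j=0)=1/(2n)$. Put
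$$R=1+\frac1\tau\sum_{j=1}^M\sum_{k\in G_j}\zeta_ja_k\chi_k,\qquad Y=x+\frac{W-x}{R}.$$
Since $\chi_kd_k=d_k$, and $\chi_ld_k=0$ for $l\ne k$, we have for every $j$
$$R\,(Y-x^j)=W+\zeta_jh_j-x^j.\tag{5.1}$$
As $R>0$, it follows that $GD(x^j;Y)=GD(x^j;W+\zeta_jh_j)$.

Take $n$ independent copies of all these variables, and fix $j$. With probability at least $1/2$, all copies of $\zeta_j$ equal $1$. The samples of $W+\zeta_jh_j$ and $W+h_j$ then coincide. Since $2\varepsilon<1/2$, some tuple is good for both laws. Hence
$$|GD(x^j;Y)-GD(x^j;W+h_j)|\le2\varepsilon\qquad\text{for every }j.\tag{5.2}$$

With probability $1-(1-1/M)^M>1/2$, there is a $j$ for which all copies of $\zeta_j$ equal $0$. Choose an outcome in this event for which the samples of $Y$ and $W$ are good for their laws. By (5.1), they give $x^j$ the same sample depth. Thus $|GD(x^j;Y)-GD(x^j;W)|\le2\varepsilon$ for this $j$, and (5.2) completes the proof. ∎

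### 5.2. Existence of a control measure

We use the following regularity condition.

(C) $GD(\cdot\,;P)$ is continuous in the supremum norm whenever all marginals of $P$ are absolutely continuous.

A sign depth is translation invariant, so (C) follows from weak continuity in $P$ at such distributions, which is property (DF₆) of [16].

**Theorem 5.2.** *Let $GD$ be a sign depth on $\mathcal C^K$ satisfying* (wC₃) *and* (C). *For every $P$ with absolutely continuous marginals, $GD(\cdot\,;P)$ has a control measure $\mu_P$ and is continuous for convergence in $\mu_P$-measure.*

*Proof.* We verify (E), keeping $\varepsilon$, $n$ and $M$ from Section 5.1. Define $\eta\in(0,1/2)$ by $1-(1-\eta)^n=1/(2M)$. Let $(x_k,y_k)$, $k\le N$, be separated pairs with $N\ge4\eta^{-n}$, and put $d_k=y_k-x_k$.

Let $P'$ be the law of $X+\sum_k\xi_kd_k$, where $X\sim P$ and the $\xi_k\sim\operatorname{Bernoulli}(\eta)$ are independent. Its marginals are absolutely continuous. A sample from $P'$ is determined by a sample $(X^i)_{i\le n}$ from $P$ and independent columns $\boldsymbol\xi_k=(\xi_k^i)_{i\le n}$.

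*Step 1: $|GD(x;P')-GD(x;P)|\le6\varepsilon$ for every $x$.*

Generate the columns from the following independent ingredients.

- For each $k$, draw $(a_k^i)_{i\le n}$ from the law of $\boldsymbol\xi_k$ conditioned to be nonzero.
- Assign each $k$ uniformly at random to one of $2M$ groups $G_1,\dots,G_{2M}$.
- Draw $j$ uniformly from $\{1,\dots,2M\}$.

By the choice of $\eta$, the variables $\xi_k^i=a_k^i1_{\{k\in G_j\}}$ have the required joint law.

With probability greater than $4/5$, the original sample is good for $P$ and the modified sample is good for $P'$. We can therefore fix the $X^i$, the $a^i$ and the groups so that this holds for at least $M$ values of $j$.

Apply Lemma 5.1 to $M$ of these groups, with $(W,a)$ uniform on the $n$ pairs $(X^i,a^i)$. The laws of $W$ and $W+h_j$ are exactly the empirical measures of the two good samples. So, for each $\tau>0$, some $j$ satisfies
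$$|GD(x^j;P')-GD(x^j;P)|\le6\varepsilon.$$
Since $\|x^j-x\|\le\tau\max_k\|d_k\|$, the claim follows from (C) as $\tau\downarrow0$.

*Step 2: $|GD(x_k;P')-GD(y_k;P')|\le2\varepsilon$ for some $k$.*

Let $B$ be the event that the modified sample is good for $P'$. Let $v$ be the column of zeros or the column of ones. The events $\{\boldsymbol\xi_k=v\}$ are independent and have probability at least $\eta^n$. Bessel's inequality for their centered indicators gives
$$\eta^n\sum_k\big(\mathsf P(B\mid\boldsymbol\xi_k=v)-\mathsf P(B)\big)^2\le\operatorname{Var}1_B\le\tfrac14.$$
As $\mathsf P(B)>9/10$, fewer than $2\eta^{-n}$ indices satisfy $\mathsf P(B\mid\boldsymbol\xi_k=v)\le1/2$.

Hence, for some $k$, the conditional probability exceeds $1/2$ for both choices of $v$. The remaining variables are independent of $\boldsymbol\xi_k$, so they can be fixed to make both resulting samples good for $P'$. These samples have the form $w$ and $w+d_k=(w_i+d_k)_{i\le n}$. Since $GD(x_k;w)=GD(y_k;w+d_k)$, the claim follows.

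Together, the two steps give $|GD(x_k;P)-GD(y_k;P)|\le14\varepsilon$ for some $k$. This proves (E), and Theorem 3.2 applies. ∎

### 5.3. Time-symmetric depths

Let $K=1$. For $\mathbf t\in[0,1]^J$ and $X\sim P$, let $q_{x,P}(\mathbf t)$ be the law of $(1_{\{X(t_l)\ge x(t_l)\}})_{l\le J}$. It consists of the $2^J$ orthant probabilities around $(x(t_1),\dots,x(t_J))$. For continuous $H\colon\mathcal P(\{0,1\}^J)\to[0,1]$, put
$$FD_J(x;P,H)=\int_{[0,1]^J}H\big(q_{x,P}(\mathbf t)\big)\,d\mathbf t.\tag{5.3}$$
This is an integrated depth of order $J$, as in [15], whose $J$-variate depth is a function of orthant probabilities. Write $\mathcal P_c$ for the distributions on $\mathcal C$ with atomless marginals.

**Theorem 5.3.** *For a map $\mathcal C\times\mathcal P_c\to[0,1]$, the following are equivalent.*

(i) *It is the restriction of a time-symmetric sign depth satisfying* (wC₃).

(ii) *It is the restriction of a time-symmetric sign depth satisfying* (sC₃).

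(iii) *It is a uniform limit on $\mathcal C\times\mathcal P_c$ of depths* (5.3), *with $J$ and $H$ varying.*

*Proof.* Clearly (ii) implies (i).

(iii) ⇒ (ii). Each depth (5.3) is a time-symmetric sign depth. Orthants form a strong uniform Glivenko–Cantelli class [4], and $H$ is uniformly continuous. The argument of Section 4.1, applied on $[0,1]^J$, therefore gives (sC₃).

Let $U$ be uniform on $[0,1]$ and independent of $X$. Then $X+\delta U$ has atomless marginals, and dominated convergence gives
$$FD_J(x;X+\delta U,H)\to FD_J(x;X,H)\qquad\text{as }\delta\downarrow0.$$
So a sequence of such depths that is uniformly Cauchy on $\mathcal C\times\mathcal P_c$ is uniformly Cauchy on $\mathcal C\times\mathcal P(\mathcal C)$. Its limit is the required extension.

(i) ⇒ (iii). Let $GD$ be the depth in (i), and take $\varepsilon$, $n$ and $M$ from Section 5.1. Put $\Sigma=\{-1,1\}^n$ and $\mathbf 1=(1,\dots,1)$.

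Every $\nu\in\mathcal P(\Sigma)$ is an occupation law. To see this, divide $[0,1]$ into finitely many intervals with labels $\sigma\in\Sigma$, so that those labeled $\sigma$ have total length $\nu(\{\sigma\})$. Let $e(t)$ be the distance from $t$ to the set of endpoints. Take $x=0$, and $w_i=\sigma_ie$ on the intervals labeled $\sigma$. Denote the sample depth corresponding to $\nu$ by $\Psi(\nu)$.

*Step 1. Let $\alpha,\beta$ be measures on $\Sigma$ of equal mass, one of them concentrated at $\mathbf 1$. If $2M\alpha\le\nu$, then*
$$|\Psi(\nu-\alpha+\beta)-\Psi(\nu)|\le4\varepsilon.\tag{5.4}$$

Let $\pi$ be a coupling of $\alpha$ and $\beta$. For each $k=(j,\sigma,\sigma')$ with $j\le M$ and $\pi(\sigma,\sigma')>0$, choose a closed interval $I_k$ of length $\pi(\sigma,\sigma')$, labeled $\sigma$. Their total length is at most $1/2$, so they can be taken pairwise disjoint. Label the rest of $[0,1]$ according to $\nu-M\alpha$, and define $w$ as above.

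Put $d_k=2e1_{I_k}$ if $\beta$ is concentrated at $\mathbf 1$, and $d_k=-2e1_{I_k}$ otherwise. Put $a_k^i=1_{\{\sigma_i\ne\sigma_i'\}}$. Then $w_i+a_k^id_k=\sigma_i'e$ on $I_k$.

Apply Lemma 5.1 with $x=0$, $\tau=1/4$, and $(W,a)$ uniform on the pairs $(w_i,a^i)$. The group $G_j$ consists of the indices with first entry $j$. Since $|x^j|\le e/2$, moving from $0$ to $x^j$ changes no sign. The two depths in the lemma are thus $\Psi(\nu-\alpha+\beta)$ and $\Psi(\nu)$, whichever $j$ occurs. This proves (5.4).

*Step 2. Put $\gamma=1/(2M)$. If $\nu$ and $\nu'$ have total variation distance $r\le\gamma^2$, then $|\Psi(\nu)-\Psi(\nu')|\le16\varepsilon$.*

The measure $\nu\wedge\nu'$ has mass $1-r$. Set
$$\tilde\nu=(1-\gamma)\nu+\gamma\delta_{\mathbf 1},\qquad\nu^\circ=(1-\gamma)(\nu\wedge\nu')+\big(\gamma+(1-\gamma)r\big)\delta_{\mathbf 1}.$$
Step 1 leads from $\nu$ to $\tilde\nu$, with $\alpha=\gamma\nu$ and $\beta=\gamma\delta_{\mathbf 1}$. It also leads from $\nu^\circ$ to $\tilde\nu$, with
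$$\alpha=(1-\gamma)r\delta_{\mathbf 1},\qquad\beta=(1-\gamma)(\nu-\nu\wedge\nu'),$$
because $2Mr\le\gamma$. Hence $|\Psi(\nu)-\Psi(\nu^\circ)|\le8\varepsilon$. The same holds for $\nu'$.

*Step 3: sampling the time points.*

Let $\hat\nu$ be the empirical measure of $J$ independent draws from $\nu$. By Chebyshev's inequality, we can choose $J$ so that, for every $\nu$, the distance between $\hat\nu$ and $\nu$ exceeds $\gamma^2$ with probability at most $\varepsilon$. Step 2 gives $|\mathsf E\Psi(\hat\nu)-\Psi(\nu)|\le17\varepsilon$.

Fix $x\in\mathcal C$ and $P\in\mathcal P_c$, and draw $X_1,\dots,X_n$ from $P$. By Fubini's theorem, the occupation law $\nu$ of this sample is almost surely concentrated on $\Sigma$. By the choice of $n$,
$$|\mathsf E\Psi(\nu)-GD(x;P)|\le2\varepsilon.$$

Draw independent uniform times $t_1,\dots,t_J$. Given the curves, the columns of the matrix $(\operatorname{sgn}(X_i(t_l)-x(t_l)))_{i,l}$ are independent with law $\nu$. Their empirical measure $\hat\nu$ therefore satisfies
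$$|\mathsf E\Psi(\hat\nu)-GD(x;P)|\le19\varepsilon.$$

Given the times instead, the rows are independent with law $q_{x,P}(\mathbf t)$, after identifying $-1$ with $0$. Let $H(q)$ be the expectation of $\Psi(\hat\nu)$ for a matrix with $n$ independent rows of law $q$. It is a polynomial in $q$ with values in $[0,1]$, and it depends on neither $x$ nor $P$. Thus $\mathsf E\Psi(\hat\nu)=FD_J(x;P,H)$, which proves (iii). ∎

## 6. Desirable properties of consistent depths

Two of the properties listed in [16] fail in general for integrated depths:

- (DF₃) every set $\{x:GD(x;P)\ge c\}$ is convex;
- (DF₄) $GD(x;P)\to0$ as $\|x\|\to\infty$.

Both failures already follow from consistency.

**Theorem 6.1.** *Let $GD$ be a sign depth on $\mathcal C^K$ satisfying* (wC₃) *and* (C). *Let $P$ have absolutely continuous marginals, and let $\mu$ be any control measure for $GD(\cdot\,;P)$; one exists by Theorem 5.2.*

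(i) *If* (DF₄) *holds at $P$, then $GD(\cdot\,;P)\equiv0$.*

(ii) *If $K=1$ and* (DF₃) *holds for all distributions, then $GD(x;P)$ depends only on the values of $x$ at the atoms of $\mu$.*

*Proof.* Write $\Lambda=GD(\cdot\,;P)$. Fix $\varepsilon>0$, and take $\delta$ from Definition 3.1.

(i) Some nondegenerate closed interval has $\mu$-measure less than $\delta$. Adding to $x$ an arbitrarily high bump supported there changes $\Lambda$ by at most $\varepsilon$. Thus (DF₄) implies $\Lambda(x)\le\varepsilon$.

(ii) For $\kappa\ne0$, the map $u\mapsto e^{\kappa u}/\kappa$ is increasing. Applying it to both the curve and the data therefore preserves depth. Property (DF₃) for the transformed distribution gives
$$\Lambda\Big(\frac1\kappa\log\frac{e^{\kappa x}+e^{\kappa y}}2\Big)\ge\min\{\Lambda(x),\Lambda(y)\}.$$
Letting $\kappa\to\pm\infty$ and using (C), we obtain
$$\min\{\Lambda(x\vee y),\Lambda(x\wedge y)\}\ge\min\{\Lambda(x),\Lambda(y)\}.\tag{6.1}$$

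Let $F$ be the finite set of atoms of mass at least $\delta$. Suppose first that $x=y$ near $F$. Every point of $\operatorname{supp}(x-y)$ has a closed neighborhood of measure less than $\delta$. By compactness, there are finitely many continuous $\chi_j\colon[0,1]\to[0,1]$ with $\mu(\operatorname{supp}\chi_j)<\delta$ and $\max_j\chi_j=1$ on $\operatorname{supp}(x-y)$. With $z=x\vee y$,
$$z=\max_j\big(x+\chi_j(z-x)\big),\qquad y=\min_j\big(z-\chi_j(z-y)\big).$$
By (6.1), $\Lambda(y)\ge\Lambda(z)-\varepsilon\ge\Lambda(x)-2\varepsilon$. Symmetry gives $|\Lambda(x)-\Lambda(y)|\le2\varepsilon$.

If $x=y$ only on $F$, then $y$ is a uniform limit of curves equal to $x$ near $F$, so (C) gives the same bound. Let $\varepsilon\downarrow0$. ∎

**Corollary 6.2.** *Let $K=1$, and let $P$ have absolutely continuous marginals.*

(i) *If $AD(\cdot\,;\cdot,D_0)$ has a universally consistent estimator and satisfies* (DF₃) *for all distributions, then $AD(x;P,D_0)$ depends only on the values of $x$ on a countable set that does not depend on $P$.*

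(ii) *If a time-symmetric sign depth $GD$ satisfies* (wC₃), *and satisfies* (DF₃) *or* (DF₄) *for all distributions, then $GD(\cdot\,;P)$ is constant.*

*Proof.* In (i), Theorem 4.1 gives (sC₃) and (2.1). By (2.1) and dominated convergence, (C) holds. The measure in (2.1) is a control measure for every $P$.

In (ii), each depth (5.3) satisfies (C), and changes by at most $J\lambda(x\ne y)$ when $x$ is replaced by $y$. By Theorem 5.3, $GD$ satisfies (C) and has the atomless control measure $\lambda$.

Theorem 6.1 applies in both cases. ∎

## Appendix A. Proof of Theorem 3.2

A *submeasure* on an algebra of sets is a finite, monotone, subadditive set function that vanishes at $\emptyset$. A set function is *exhaustive* if it tends to zero along every disjoint sequence. It is *uniformly exhaustive* if, for every $\varepsilon>0$, there is $N$ such that among any $N$ disjoint sets one has value at most $\varepsilon$.

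**Theorem (Kalton and Roberts [8]).** *For every uniformly exhaustive submeasure $\varphi$ on an algebra of sets, there is a finite, finitely additive measure $m$ on that algebra such that, for every sequence $(B_j)$, $\varphi(B_j)\to0$ if and only if $m(B_j)\to0$.*

Continuous perturbations naturally define a set function only on open sets. A standard regularity argument extends it.

**Lemma A.1.** *Let $\varphi$ be a bounded, monotone, subadditive and exhaustive function on the open subsets of $[0,1]$, with $\varphi(\emptyset)=0$ and*
$$\varphi(U)=\sup\{\varphi(V):V\text{ open},\ \overline V\subset U\}.\tag{A.1}$$
*Then $\varphi^*(B)=\inf\{\varphi(U):U\supset B\text{ open}\}$ is a submeasure on the Borel sets, and $\varphi^*(B_j)\to0$ whenever $B_j\downarrow\emptyset$. If $\varphi$ is uniformly exhaustive, so is $\varphi^*$.*

*Proof.* Clearly $\varphi^*$ is a submeasure. By (A.1) and compactness, $\varphi$ is countably subadditive. Call $B$ *regular* if, for every $\varepsilon>0$, there are a compact $C$ and an open $U$ with $C\subset B\subset U$ and $\varphi(U\setminus C)\le\varepsilon$.

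Open sets are regular. Otherwise, for some open $U$ and some $\varepsilon>0$, (A.1) would let us choose successively open sets $V_j$ with $\varphi(V_j)>\varepsilon$ and $\overline V_j\subset U\setminus\bigcup_{i<j}\overline V_i$. This contradicts exhaustivity.

Complements of regular sets are regular. For a countable union of regular sets $B_j$, choose $C_j\subset B_j\subset U_j$ with $\varphi(U_j\setminus C_j)\le\varepsilon2^{-j}$. Put $U=\bigcup_jU_j$, and choose a compact $C\subset U$ with $\varphi(U\setminus C)\le\varepsilon$. Finitely many sets $U_1,\dots,U_r$ cover $C$, and then
$$\varphi\Big(U\setminus\bigcup_{j\le r}C_j\Big)\le2\varepsilon.$$
Thus every Borel set is regular.

Let $B_j\downarrow\emptyset$, and choose compact $C_j\subset B_j$ with $\varphi^*(B_j\setminus C_j)\le\varepsilon2^{-j}$. Some finite intersection $C_1\cap\dots\cap C_r$ is empty. Then $B_r\subset\bigcup_{j\le r}(B_j\setminus C_j)$, so $\varphi^*(B_r)\le\varepsilon$.

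Finally, $N$ disjoint Borel sets with $\varphi^*>\varepsilon$ contain compact sets with $\varphi^*>\varepsilon$. These have disjoint open neighborhoods, which proves the last assertion. ∎

*Proof of Theorem 3.2.* For open $U$, put
$$\varphi(U)=\sup\{|\Lambda(x)-\Lambda(y)|:x,y\in E,\ \operatorname{supp}(x-y)\subset U\}.$$
This function is monotone and vanishes at $\emptyset$. It satisfies (A.1) because supports are compact, and it is uniformly exhaustive by (E).

To prove subadditivity, suppose that $\operatorname{supp}(x-y)\subset U\cup V$. Choose a continuous $\chi\colon[0,1]\to[0,1]$, supported in $U$, that equals $1$ near $\operatorname{supp}(x-y)\setminus V$. Then $z=x+\chi(y-x)$ belongs to $E$, with $\operatorname{supp}(z-x)\subset U$ and $\operatorname{supp}(y-z)\subset V$. Hence $\varphi(U\cup V)\le\varphi(U)+\varphi(V)$.

By Lemma A.1, the Kalton–Roberts theorem applies to $\varphi^*$. The resulting measure $m$ tends to zero along sequences decreasing to $\emptyset$, so it is countably additive. Normalize it to a probability measure $\mu$, or take any $\mu$ if $m=0$. Since
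$$|\Lambda(x)-\Lambda(y)|\le\varphi^*(\operatorname{supp}(x-y)),$$
$\mu$ is a control measure.

For the last assertion, suppose that $d_\mu(x,y)<\delta$, and put
$$z=x+\frac{\delta\,(y-x)}{\max\{\delta,|y-x|\}}\in E.$$
Then $\|z-x\|\le\delta$. Moreover, $\operatorname{supp}(y-z)\subset\{|x-y|\ge\delta\}$, and this set has $\mu$-measure less than $\delta$. For small $\delta$, norm continuity bounds $|\Lambda(x)-\Lambda(z)|$, and the control property bounds $|\Lambda(z)-\Lambda(y)|$. Both bounds are uniform in $x$ if $\Lambda$ is uniformly continuous. ∎
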